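# The Capacity-Achieving Input of the Amplitude-Constrained Gaussian Channel Has Θ(A^{4/3}) Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input that achieves the capacity of the Gaussian channel under the constraint $|X|\le A$ has been known to be discrete since 1971, but the order of its number of atoms had only been placed between $A\sqrt{\log A}$ and $A^2$. We show that this number is $\Theta(A^{4/3})$, which proves the scaling law predicted by Mattingly, Transtrum, Abbott and Machta. The lower bound adapts the estimate behind safe screening, that a gap bounds a gradient error. Applied inside a slowly decaying window, it shows that the optimal output density is constant up to a relative error $O(e^{-cd^{2/3}})$ at distance $d$ from the endpoints, which forces the atoms to be close together. The upper bound combines these two facts with an inequality for Gaussian determinants.

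## 1 Introduction

The amplitude-constrained Gaussian channel is the basic model of communication under a peak power limit. Its capacity is the value of the concave problem

$$
\underset{P}{\mathrm{maximize}}\quad I(P):=h(\varphi*P)-h(\varphi), \tag{1}
$$

where $P$ ranges over probability measures on $[-A,A]$, $\varphi$ is the standard normal density, and $h$ is differential entropy. Smith (1971) proved that the maximizer $P^*$ is unique, hence symmetric, and has a finite support $\mathcal S=\{p_1<\dots<p_K\}$. Thus (1) is a sparse optimization problem over a continuum of atoms. We determine the order of growth of $K$ as a function of $A$.

### 1.1 Related work

**Applications.** In communication, $K$ is the size of an optimal signal constellation. In statistics, $P^*$ is the least favorable prior under logarithmic loss for a bounded normal mean, and $K$ describes how this discrete prior approaches the Jeffreys prior (Zhang, 1994; Mattingly et al., 2018).

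**Support size.** Dytso et al. (2020) proved that $K=\Omega(A)$ and $K=O(A^2)$, and conjectured linear growth. Wang, Barletta and Dytso (2025) disproved this by showing $K=\Omega(A\sqrt{\log A})$, an order suggested by a heuristic of Zhang (1994). These are the best proved bounds we know of. The exponent $4/3$ was observed numerically by Mattingly et al. (2018), and Abbott and Machta (2019) derived it from a nonrigorous continuum approximation.

**Safe screening.** Screening rules use approximate solutions to locate the support of an exact one (El Ghaoui et al., 2010; Fercoq et al., 2015). For general atomic sets, Sun and Bach (2020) base such rules on two facts: the optimal gradient determines where the support can lie, and the gap bounds the gradient error. They note that exact identification fails for a continuum of atoms, and they do not consider channel capacity. We use their two facts locally, to show that atoms must be present. The global inequality for channels goes back to Topsøe (1967), and the passage from a flat output to a large support is also the strategy of Wang et al. (2025). Our windows play the role of the exponential weights of Agmon (1982).

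**Total positivity.** Dytso et al. (2020) use the variation diminishing property of the Gaussian kernel (Karlin, 1968). We need a quantitative substitute, which we build from results of Karlin and McGregor (1959), Karlin and Rinott (1980), and de Boor et al. (1982).

### 1.2 Contributions

We obtain three results on (1).

- The optimal output density is flat up to a stretched exponential error in the distance $d$ to the endpoints.
- Consecutive atoms at that distance are $O(d^{-1/3})$ apart, so $K=\Omega(A^{4/3})$.
- No interval of length $d^{1/3}$ at that distance holds more than $O(d^{2/3})$ atoms, so $K=O(A^{4/3})$.

The proofs are in the appendices.

## 2 Preliminaries

Throughout, $A\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $d(x)=1+A-|x|$ for $|x|\le A$, and $\rho(y)=\max(|y|-A,0)$.

### 2.1 Optimality

Rescale the optimal input as $\mu=e^{h(\varphi*P^*)}P^*$, and define

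$$
f=\varphi*\mu,\qquad g=\log f,\qquad u=\varphi*g .
$$

Up to sign and an additive constant, $u$ is the gradient of $I$ at $P^*$.

**Property 1 (Optimality condition; Smith, 1971).** *We have $u\ge0$ on $[-A,A]$ and $u=0$ on $\mathcal S$.*

**Example: the flat input.** If $\mu$ is replaced by Lebesgue measure on the whole line, then $f=1$ and $u=0$. This input satisfies the optimality condition and fails only to be feasible. We measure deviations from it by

$$
\nu=\mu-dx,\qquad q=\varphi*\nu=f-1 .
$$

**Property 2 (A priori bounds).**

(a) *For all real $y$, $\;1-(2+\rho(y))^2\le g(y)\le\min\{1,\;C-\tfrac12\mathrm{dist}(y,\mathcal S)^2\}$. In particular, every point of $[-A,A]$ is within an absolute distance $R_1\ge1$ of $\mathcal S$.*

(b) *For all real $y,t$, $\;\mu([y,y+1])\le C$ and $|q(y+it)|\le4e^{t^2/2}$.*

(c) *For each $R\ge0$ there are $c_R,C_R>0$, independent of $A$, such that $u$ has at most $C_R$ zeros in $[-A,-A+R+1]$, and $|u|\ge c_R$ somewhere in $[-A+R,-A+R+1]$.*

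### 2.2 Windowed gap

The conditional gradient gap pairs the gradient at a point with the difference between that point and a competitor. We take the flat input as the competitor and insert an exponentially decaying window $\chi\ge0$:

$$
\mathbf{gap}(\chi):=\int\chi u\,d\nu=\int g\cdot\big(\varphi*(\chi\nu)\big)\,dy . \tag{2}
$$

The two expressions agree by Fubini's theorem. By Property 1,

$$
\mathbf{gap}(\chi)=-\int\chi u\,dx\le\int_{|x|>A}\chi\,|u|\,dx . \tag{3}
$$

Only the part of the window outside $[-A,A]$ can make the gap positive.

### 2.3 Gaussian determinants

Let $W_n$ be the set of strictly increasing vectors in $\mathbb R^n$, and let $\varphi_t$ be the centered normal density of variance $t$. Put $\Phi_t(Z,X)=\det[\varphi_t(z_i-x_j)]$ on $W_n\times W_n$, and $\Phi_t=0$ elsewhere. For a bounded weight $w\ge0$ that is not almost everywhere zero, and $Z,X\in W_n$, put

$$
k_w(z,x)=\int\varphi(y-z)\,w(y)\,\varphi(y-x)\,dy,\qquad D_w(Z,X)=\det[k_w(z_i,x_j)] .
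$$

Then $D_w>0$ (Facts 1 and 2 in Appendix A), and $D_1=\Phi_2$. We write $\wedge,\vee$ for the coordinatewise minimum and maximum.

**Property 3 (Log-supermodularity).** *For all $Z,X,\tilde Z,\tilde X$,*

$$
\Phi_t(Z,X)\,\Phi_t(\tilde Z,\tilde X)\le\Phi_t(Z\wedge\tilde Z,X\wedge\tilde X)\,\Phi_t(Z\vee\tilde Z,X\vee\tilde X).
$$

## 3 Main results

Three informal observations explain the exponent.

- A residual $q$ of size $e^{-\omega^2}$ has effective bandwidth of order $\omega$. The gap therefore controls it in windows that decay at a rate of order $1/\omega$.
- At depth $d$, such a window has gap about $e^{-d/\omega}$ at most. Balancing the two sizes gives $\omega\approx d^{1/3}$, and so small a residual needs atoms every $O(1/\omega)$.
- A much denser cluster would make the Gaussians centered there nearly dependent. Total positivity would then force $u$ to be small near the endpoint, contradicting Property 2(c).

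The precise statements follow.

**Theorem 1 (Support size).** *For all $A\ge1$,*

$$
cA^{4/3}\le K\le CA^{4/3},\qquad I(P^*)=\tfrac34\log K+O(1).
$$

*Moreover, there is an absolute constant $L_0$ such that, for $L_0\le L\le A$, the interval $[-A,-A+L]$ contains between $cL^{4/3}$ and $CL^{4/3}$ atoms.*

The first step is a local version of Lemma 1 of Sun and Bach (2020).

**Lemma 1 (Windowed gap bounds residual).** *There is an absolute constant $\epsilon>0$ with the following property. For $|x_0|\le A$, set $d=d(x_0)$, $m=\lceil d^{2/3}\rceil$, $a=\epsilon/\sqrt m$ and $\eta(y)=\mathrm{sech}(a(y-x_0))$. Then*

$$
\|\eta q\|_2^2\le4\,\mathbf{gap}(\eta^2)+Ce^{-cd^{2/3}} .
$$

**Theorem 2 (Flat output).** *For $|x|\le A$, $\;|q(x)|+|q'(x)|\le Ce^{-c\,d(x)^{2/3}}$.*

**Theorem 3 (No wide holes).** *For $|x|\le A$, $\;\mathrm{dist}(x,\mathcal S)\le C\,d(x)^{-1/3}$.*

For the upper bound, take $Z=(z_0,\dots,z_n)$ and $X=(x_0,\dots,x_n)$ in $W_{n+1}$. Delete opposite ends to get $Z'=(z_1,\dots,z_n)$ and $X'=(x_0,\dots,x_{n-1})$, and define

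$$
T_w(Z,X)=\frac{D_w(Z,X)}{D_w(Z',X')} .
$$

**Lemma 2 (Corner ratio).** *Let $w=\kappa v_1v_2$ be a weight, where $\kappa>0$ and $v_1,v_2:\mathbb R\to[0,1]$ are monotone. Then, for every integer $1\le s\le n$,*

$$
T_w(Z,X)\le\kappa\,\frac{(x_n-x_{n-s})^s}{\sqrt{s!}}\,\exp\Big(\tfrac14\|Z'-X'\|_2^2\Big).
$$

We apply this with a weight that linearizes the logarithm in $g=\log f$. Theorem 2 bounds $\kappa$, and Theorem 3 bounds the exponential factor.

**Theorem 4 (No dense clusters).** *For $1\le L\le A$, every interval of length at most $L^{1/3}$ in $[-A,-A+L]$ contains at most $CL^{2/3}$ atoms.*

*Remark (Role of the window).* The proof of Theorem 3 turns a residual of size $\varepsilon$ into a spacing $O(1/\sqrt{\log(1/\varepsilon)})$. A global comparison with an input whose suboptimality is a power of $1/A$ would therefore give only $A\sqrt{\log A}$ atoms. The window removes the contribution of the endpoints and leaves a far smaller residual.

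## 4 Conclusion

The capacity-achieving input has $\Theta(A^{4/3})$ atoms, and the same law holds at every scale measured from an endpoint. Both bounds rest on a gap inequality applied in a window around an explicit infeasible input.

The constants are not optimized, and those in Property 2(c) come from a compactness argument. We have not shown that $K/A^{4/3}$ converges.

## Appendix A. Helpful facts

**Fact 1 (Karlin and McGregor, 1959).** For $Z,X\in W_n$, $\Phi_t(Z,X)$ equals $\prod_i\varphi_t(z_i-x_i)$ times the probability that independent Brownian bridges from $z_i$ to $x_i$ over time $t$ never meet. In particular, it is positive.

**Fact 2 (Composition formula; Karlin, 1968).** If all products $\alpha_i\beta_j$ are integrable, then

$$
\det\Big[\int\alpha_i\beta_j\Big]=\int_{W_n}\det[\alpha_i(y_k)]\,\det[\beta_j(y_k)]\,dY .
$$

In particular, $D_w(Z,X)=\int\Phi_1(Z,Y)\Phi_1(X,Y)\prod_kw(y_k)\,dY$.

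**Fact 3 (Four functions theorem; Ahlswede and Daykin, 1978; Karlin and Rinott, 1980).** If nonnegative measurable functions on $\mathbb R^n$ satisfy $F_1(Y)F_2(\tilde Y)\le F_3(Y\wedge\tilde Y)F_4(Y\vee\tilde Y)$ for all $Y,\tilde Y$, then $\int F_1\int F_2\le\int F_3\int F_4$. Consequently, marginals of log-supermodular functions are log-supermodular.

**Fact 4 (see de Boor et al., 1982).** Let $M$ be a square matrix whose minors are all positive, and let $M'$ be a principal submatrix on consecutive indices. Then $|(M'^{-1})_{ij}|\le|(M^{-1})_{ij}|$ for these indices.

*Proof.* By induction it suffices to delete one index $b$, either the first or the last. With $G=M^{-1}$, we have $(M'^{-1})_{ij}=G_{ij}-G_{ib}G_{bj}/G_{bb}$. By Cramer's rule, each of $(M'^{-1})_{ij}$, $G_{ij}$ and $G_{ib}G_{bj}/G_{bb}$ has sign $(-1)^{i+j}$. ∎

## Appendix B. Proofs from Section 2

**Proof of Property 2.** We first show $g\le1$; a bound of this form is also used by Wang et al. (2025). The function $g(y)+y^2/2$ is the logarithm of a Laplace transform, so $g''\ge-1$. At a maximizer $y_0$ of $f$,

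$$
0\ge f''(y_0)=\int\big((y_0-x)^2-1\big)\varphi(y_0-x)\,d\mu(x),
$$

so some atom $p$ has $|p-y_0|\le1$. Since $g(y)\ge g(y_0)-(y-y_0)^2/2$, we get $0=u(p)\ge g(y_0)-1$.

Thus $f\le e$. This gives (b), because $\varphi(\tfrac12)\,\mu([y,y+1])\le f(y+\tfrac12)$ and $|f(y+it)|\le e^{t^2/2}f(y)$. Summing over unit intervals gives $f(y)\le Ce^{-\mathrm{dist}(y,\mathcal S)^2/2}$, which completes the upper bound in (a).

Next, $1\ge g(y+s)\ge g(y)+sg'(y)-s^2/2$ for all $s$. Taking $s=g'(y)$ gives $(g')^2\le2(1-g)$, so $\gamma=\sqrt{1-g}$ is $1$-Lipschitz. For $|x|\le A$ we have $(\varphi*\gamma^2)(x)=1-u(x)\le1$, and hence $\gamma(x)\le(\varphi*\gamma)(x)+1\le2$. Therefore $\gamma\le2+\rho$ everywhere, which is the lower bound in (a).

For (c), part (a) shows that the entire functions $\zeta\mapsto u(-A+\zeta)$ are bounded by $C(1+|\zeta|^2)e^{|\zeta|^2/2}$. As $A$ varies, they form a normal family. Part (a) also gives $u(-A-R_0)\le C-R_0^2/2\le-1$ for a large absolute constant $R_0$. So no limit of the family vanishes identically. The two claims follow from Hurwitz's theorem and the identity theorem. ∎

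**Proof of Property 3.** In Fact 1, require the bridges to be ordered only at the times $jt/2^l$. The resulting function of $(Z,X)$ is an integral, over the intermediate positions, of a product of factors $\varphi_{t/2^l}(y-y')$ and $\mathbf 1\{y<y'\}$. Each factor is log-supermodular, so the integral is too, by Fact 3. As $l\to\infty$ it converges to $\Phi_t$, since two bridges almost surely do not touch without crossing. ∎

## Appendix C. Gaussian determinants

**Lemma 3 (Overlap).** *For $Z,X\in W_n$,*

$$
D_1(Z,X)\ge\sqrt{D_1(Z,Z)\,D_1(X,X)}\;e^{-\|Z-X\|_2^2/4}.
$$

*Proof.* Let $\Lambda=\log\Phi_2$ and $H_{ij}=\partial_{z_i}\partial_{x_j}\Lambda$. Property 3 gives $H_{ij}\ge0$. The identity $\varphi_2(z-x-b)=\varphi_2(z-x)e^{b(z-x)/2-b^2/4}$ gives

$$
\sum_j\partial_{x_j}\Lambda=\tfrac12\sum_i(z_i-x_i).
$$

So each row of $H$ sums to $1/2$, and by symmetry so does each column. Hence $H$ has operator norm at most $1/2$. With $\Delta=X-Z$, and since $W_n$ is convex,

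$$
\Lambda(Z,Z)+\Lambda(X,X)-2\Lambda(Z,X)=\int_0^1\!\!\int_0^1\Delta^TH(Z+s\Delta,Z+t\Delta)\Delta\,ds\,dt\le\tfrac12\|\Delta\|_2^2 .\qquad∎
$$

**Lemma 4 (Monotone weights).** *If $w$ and $wv$ are weights and $v:\mathbb R\to[0,1]$ is monotone, then $T_{wv}\le T_w$.*

*Proof.* We use only that $Z'$ and $X'$ arise from $Z$ and $X$ by deleting one coordinate. By reflection we may therefore assume that $v$ is nondecreasing. Note that $Z'\ge(z_0,\dots,z_{n-1})$, and likewise for $X'$.

Fix $y\in\mathbb R$ and $Y,\tilde Y\in\mathbb R^n$. Apply Property 3 to the pairs $(Z,(Y,y))$ and $((Z',b),(\tilde Y,b))$, and let $b\to\infty$. Since $\Phi_1((Z',b),(\tilde Y,b))\to\varphi(0)\Phi_1(Z',\tilde Y)$, we obtain

$$
\Phi_1(Z,(Y,y))\,\Phi_1(Z',\tilde Y)\le\Phi_1(Z,(Y\wedge\tilde Y,y))\,\Phi_1(Z',Y\vee\tilde Y).
$$

The same holds with $X$ in place of $Z$. Write $w(Y)=\prod_kw(y_k)$, and similarly for $v$. Then

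$$
w(Y)w(\tilde Y)=w(Y\wedge\tilde Y)\,w(Y\vee\tilde Y),\qquad v(Y)\le v(Y\vee\tilde Y).
$$

So Fact 3 applies to

$$
F_3(Y)=\Phi_1(Z,(Y,y))\Phi_1(X,(Y,y))w(Y),\qquad F_2(Y)=\Phi_1(Z',Y)\Phi_1(X',Y)w(Y),
$$

with $F_1=vF_3$ and $F_4=vF_2$. Multiply the left side of the resulting inequality by $w(y)v(y)$ and the right side by the larger factor $w(y)$. Integrating in $y$ and using Fact 2 gives

$$
D_{wv}(Z,X)\,D_w(Z',X')\le D_w(Z,X)\,D_{wv}(Z',X').\qquad∎
$$

**Proof of Lemma 2.** Two applications of Lemma 4 give $T_w\le\kappa T_1$.

The kernel $k_1(z,x)$ is the $L^2$ inner product of $\varphi(\cdot-z)$ and $\varphi(\cdot-x)$. By the Cauchy–Schwarz inequality in Fact 2,

$$
D_1(Z,X)^2\le D_1(Z,Z)\,D_1(X,X).
$$

The factors on the right are Gram determinants. Since $\|\varphi\|_2\le1$, we have $D_1(Z,Z)\le D_1(Z',Z')$. Also $D_1(X,X)=\sigma^2D_1(X',X')$, where $\sigma$ is the distance from $\varphi(\cdot-x_n)$ to the span of the $\varphi(\cdot-x_j)$ with $j<n$. Lemma 3, applied to $(Z',X')$, now gives

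$$
T_1(Z,X)\le\sigma\,e^{\|Z'-X'\|_2^2/4}.
$$

Interpolate the $L^2$-valued map $x\mapsto\varphi(\cdot-x)$ by a polynomial at $x_{n-s},\dots,x_{n-1}$, and evaluate at $x_n$. The remainder formula gives $\sigma\le(x_n-x_{n-s})^s\|\varphi^{(s)}\|_2/s!$. Finally, $\|\varphi^{(s)}\|_2^2=\Gamma(s+\tfrac12)/(2\pi)\le s!$. ∎

## Appendix D. Proofs from Section 3

### Proof of Lemma 1

Let $0<\epsilon\le1/e$. Until $\epsilon$ is fixed in Step 3, constants do not depend on it. Put

$$
\omega=\sqrt m,\qquad\chi=\eta^2,\qquad N=\max\{\|\eta q\|_2,\;e^{-m}\|\eta\|_2\},
$$

so that $a\omega=\epsilon$. For real $s$ and $|t|\le1$, we have $\cos(1)\cosh s\le|\cosh(s+it)|\le\cosh s$. Hence

$$
c\,\eta(y)\le|\eta(y+\zeta)|\le C\eta(y)\qquad(y\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le1/a). \tag{4}
$$

**Step 1: the residual has bandwidth $O(\omega)$.** The function $\eta q$ is analytic and decays exponentially in the strip $|\mathrm{Im}\,\zeta|\le\omega$. By Plancherel's theorem and Hölder's inequality, $t\mapsto\|(\eta q)(\cdot+it)\|_2$ is log-convex on $[-\omega,\omega]$. It is at most $N$ at $t=0$. By Property 2(b) and (4), it is at most $Ce^{m/2}\|\eta\|_2\le e^{Cm}N$ at $t=\pm\omega$. Interpolating and using (4) again,

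$$
\|\eta\,q(\cdot+\zeta)\|_2\le Ce^{C\omega|\zeta|}N\qquad(|\zeta|\le\omega). \tag{5}
$$

Define $Q_k(y)=\int(x-y)^k\varphi(y-x)\,d\nu(x)$. Then $Q_0=q$ and

$$
\sum_{k\ge0}Q_k(y)\frac{\zeta^k}{k!}=e^{\zeta^2/2}q(y+\zeta).
$$

For $1\le k<m$, Cauchy's formula on the circle $|\zeta|=k/\omega$ and (5) give

$$
\|\eta Q_k\|_2\le k!\,(\omega/k)^k\,e^{k^2/(2m)}\,Ce^{Ck}N\le(C\omega)^kN. \tag{6}
$$

**Step 2: the window nearly commutes with the channel.** By (4) and Cauchy's estimate, $|\chi^{(k)}|\le Ck!\,a^k\chi$ on $\mathbb R$. Expand $\chi(x)$ about $y$ to order $m-1$. The remainder is at most $Ca^m|x-y|^me^{2a|x-y|}\chi(y)$ in absolute value. Property 2(b) and the bound $|s|^me^{-s^2/4}\le m^{m/2}$ give

$$
\int|x-y|^me^{2a|x-y|}\varphi(y-x)\,d|\nu|(x)\le C\omega^m .
$$

Therefore $E:=\eta^{-1}\,\varphi*(\chi\nu)-\eta q$ satisfies

$$
|E|\le C\sum_{k=1}^{m-1}a^k\eta|Q_k|+C\epsilon^m\eta .
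$$

Now use (6) and $\epsilon^m\|\eta\|_2\le(e\epsilon)^mN\le e\epsilon N$. For $\epsilon$ below an absolute constant,

$$
\|E\|_2\le C\epsilon N,\qquad\|\varphi*(\chi\nu)\|_2\le\|\eta q\|_2+\|E\|_2\le2N. \tag{7}
$$

**Step 3: the gap bounds the residual.** By (2),

$$
\mathbf{gap}(\chi)=\int\chi gq\,dy+\int\eta gE\,dy .
$$

Since $f\le e$, we have $gq\ge q^2/2$ everywhere. On $[-A,A]$ we have $f\ge e^{-3}$, so $|g|\le C|q|$ there. Outside $[-A,A]$,

$$
\eta\le Ce^{-ad}e^{-a\rho},\qquad|g|+|u|\le C(1+\rho^2). \tag{8}
$$

With $\beta=a^{-3}e^{-ad}$, it follows that $\|\eta g\|_2\le C(N+\beta)$. By (7), we can fix $\epsilon$ so that

$$
\tfrac12\|\eta q\|_2^2\le\mathbf{gap}(\chi)+C\epsilon N(N+\beta)\le\mathbf{gap}(\chi)+\tfrac14(N^2+\beta^2).
$$

Since $N^2\le\|\eta q\|_2^2+e^{-2m}\|\eta\|_2^2$ and $\|\eta\|_2^2=2/a$, we obtain

$$
\|\eta q\|_2^2\le4\,\mathbf{gap}(\chi)+2e^{-2m}/a+\beta^2 .
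$$

The last two terms are at most $Ce^{-cd^{2/3}}$, because $m\ge d^{2/3}$ and $a$ is of order $d^{-1/3}$. ∎

### Proof of Theorem 2

Keep the notation above. By (3) and (8), $\mathbf{gap}(\chi)\le C\beta^2$. Lemma 1 then gives

$$
N\le Ce^{-cd^{2/3}}. \tag{9}
$$

By (5), the area integral of $|q|^2$ over the complex disc of radius $1/\omega$ about $x_0$ is at most $CN^2$. The mean value inequality and Cauchy's estimate give $|q(x_0)|+|q'(x_0)|\le C\omega^2N$. The factor $\omega^2$ is absorbed by decreasing $c$. ∎

### Proof of Theorem 3

Keep the same notation, and suppose that $\delta:=\min\{1,\mathrm{dist}(x_0,\mathcal S)\}>0$. Let

$$
\Psi(s)=(1-s^2)\Big(\frac{\sin s}{s}\Big)^4,\qquad\psi(x)=\Psi\Big(\frac{x-x_0}{\delta}\Big).
$$

Then $\Psi\in L^1\cap L^2$ and $\int\Psi=\frac{2\pi}3-\frac\pi2=\frac\pi6$. The Fourier transform of $\psi$ is supported in $[-4/\delta,4/\delta]$.

We have $\psi\le0$ on $\mathcal S$. Also $\psi\chi\ge\mathrm{sech}^2(a\delta)\,\psi$ everywhere, because $\chi$ decreases with $|x-x_0|$. Hence

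$$
-\int\psi\chi\,d\nu\ge\int\psi\chi\,dx\ge c\delta .
$$

On the other hand, Plancherel's theorem, (7) and (9) give

$$
\Big|\int\psi\chi\,d\nu\Big|\le e^{8/\delta^2}\|\psi\|_2\,\|\varphi*(\chi\nu)\|_2\le Ce^{8/\delta^2-cd^{2/3}} .
$$

Thus $cd^{2/3}\le8/\delta^2+\log(C/\delta)\le C/\delta^2$, so $\delta\le Cd^{-1/3}$. Finally, $\mathrm{dist}(x_0,\mathcal S)\le R_1\delta$ by Property 2(a). ∎

We record a consequence for the spacings $\delta_k=p_{k+1}-p_k$. They are at most $2R_1$, so $d(\cdot)$ varies by a bounded factor on $[p_k,p_{k+1}]$. Theorem 3 at the midpoint gives $\delta_k^2\le C\int_{p_k}^{p_{k+1}}d(x)^{-1/3}dx$. Summing,

$$
\sum_{k:\;p_{k+1}\le-A+L}\delta_k^2\le CL^{2/3}\qquad(1\le L\le A). \tag{10}
$$

### Proof of Theorem 4

Property 2(c) settles bounded $A$, so assume $A\ge2R_1+1$, which implies $K\ge2$. By Properties 1 and 2(c), there is a point $z_*\in[-A+R_1,-A+R_1+1]$ with $u(z_*)\ge c_1$, for an absolute constant $c_1\in(0,1]$. Then $z_*>p_1$, and $[-A,z_*]$ contains at most $C$ atoms. It suffices to treat intervals contained in $(z_*,-A+L]$.

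**Step 1: linearization.** The function $u$ is entire and not identically zero, so it is positive somewhere in each $(p_k,p_{k+1})$. Choose $\theta\in(0,c_1/2)$ below its maximum on each of these intervals. For $1\le k<K$, let $\xi_{2k-1}<\xi_{2k}$ be the first and last solutions of $u=\theta$ in $(p_k,p_{k+1})$. Note that $\xi_1<z_*$.

By Property 2(a), there is an absolute constant $R_2$ such that $g<0$ outside $[-B,B]$, where $B=A+R_2$. Define

$$
w(y)=\mathbf 1_{[-B,B]}(y)\int_0^1\frac{dt}{(1-t)e^\theta+tf(y)} ,
$$

so that $g-\theta=w\cdot(f-e^\theta)$ on $[-B,B]$.

On that interval $c\le f\le e$, so $|\log w|\le C$ and $|(\log w)'|\le C|q'|$. Theorem 2, and the bound $|q'|\le C$ implied by Property 2(b), give $\int_{-B}^B|q'|\le C$. Split $\log w$ into its increasing and decreasing parts, and include the cutoff at $-B$ in the first and the cutoff at $B$ in the second. This writes $w=\kappa v_1v_2$ as in Lemma 2, with $\kappa\le C$.

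**Step 2: a totally positive system.** With $p_0=-\infty$ and $p_{K+1}=+\infty$, define positive measures

$$
\nu_{2k}=\mu|_{\{p_k\}}\quad(1\le k\le K),\qquad\nu_{2k+1}=e^\theta dx|_{(p_k,p_{k+1})}\quad(0\le k\le K).
$$

They are ordered from left to right, and $\nu_j$ has mass at most $C$ for $2\le j\le2K$.

Let $b_j=w\cdot(\varphi*\nu_j)$, except that we add $(\theta-g)\mathbf 1_{(-\infty,-B)}$ to $b_1$ and $(\theta-g)\mathbf 1_{(B,\infty)}$ to $b_{2K+1}$. Then $g-\theta=\sum_j(-1)^jb_j$ on $\mathbb R$. With $U_j=\varphi*b_j$,

$$
u-\theta=\sum_{j=1}^{2K+1}(-1)^jU_j,\qquad U_j(z)=\int k_w(z,x)\,d\nu_j(x)\quad(2\le j\le2K). \tag{11}
$$

Consider a determinant $\det[b_{j_l}(y_i)]$ with increasing points and indices. If all $y_i$ lie in $[-B,B]$, it is positive by multilinearity and Fact 1. A row with $y_i<-B$ vanishes except for a positive entry at $j=1$, and a row with $y_i>B$ vanishes except for a positive entry at $j=2K+1$. Expanding along such rows shows that the determinant is always nonnegative. By Facts 1 and 2, every determinant $\det[U_{j_l}(z_i)]$ with increasing points and indices is positive.

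**Step 3: reduction to a square matrix.** The pointed polyhedral cone

$$
\Big\{\lambda\in\mathbb R_+^{2K+1}:\ \sum_j(-1)^j\lambda_jU_j(\xi_i)=0\ \text{ for }1\le i\le2K-2\Big\}
$$

contains the all-ones vector. Its equations have rank $2K-2$, so its dimension is at most three. By Carathéodory's theorem, the all-ones vector is a sum of at most three vectors on extreme rays, and each of these has at most $2K-1$ nonzero coordinates. By (11), one of them, $\lambda$, satisfies

$$
0\le\lambda_j\le1\ \text{ for all }j,\qquad\tau:=\sum_j(-1)^j\lambda_jU_j(z_*)\ge c_1/6 .
$$

Choose indices $j(1)<\dots<j(2K-1)$ that include the support of $\lambda$. Then $i\le j(i)\le i+2$. Let $M$ be the square matrix whose $i$-th column lists the values of $U_{j(i)}$ at the points $\{\xi_1,\dots,\xi_{2K-2},z_*\}$, taken in increasing order. Let $i_*\ge2$ be the row of $z_*$.

The matrix $M$ maps the vector $\big((-1)^{j(i)}\lambda_{j(i)}\big)_i$ to $\tau e_{i_*}$. Hence $|(M^{-1})_{l,i_*}|\le6/c_1$ for every $l$.

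Take $i_*<l\le2K-2$. Let $M'$ be the principal submatrix on the indices $i_*,\dots,l$, and let $M''$ be $M'$ without its first row and last column. Fact 4 and Cramer's rule give

$$
\det M'/\det M''\ge c_1/6 .
$$

All columns of $M'$ have $2\le j(i)\le2K$. Let $Z=(z_*,\xi_{i_*},\dots,\xi_{l-1})$. By (11), $\det M'$ is the integral of $D_w(Z,X)$ against $\nu_{j(i_*)}\otimes\dots\otimes\nu_{j(l)}$. Likewise, $\det M''$ is the integral of $D_w(Z',X')$ against the same product without its last factor. That factor has mass at most $C$, so

$$
\sup_XT_w(Z,X)\ge c, \tag{12}
$$

where the coordinates of $X$ range over the points or open intervals that carry $\nu_{j(i_*)},\dots,\nu_{j(l)}$.

**Step 4: counting.** Suppose that $p_r,\dots,p_{r'}$ lie in an interval of length at most $L^{1/3}$ inside $(z_*,-A+L]$, with $r'-r\ge2$. Since $z_*<p_r$, we have $i_*\le2r-1$. Take

$$
l=2r'-2,\qquad s=2(r'-r)-2 .
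$$

The columns $2r\le i\le l$ have $2r\le j(i)\le2r'$. So the last $s+1$ coordinates of $X$ lie in $[p_r,p_{r'}]$.

For $i_*\le i<l$, the vector $Z'-X'$ compares $\xi_i$ with a point carrying $\nu_{j(i)}$. With $k=\lceil i/2\rceil\le r'-1$, both lie in $[p_{\max(k-1,1)},p_{k+1}]$. Each $k$ occurs at most twice, so (10) gives

$$
\|Z'-X'\|_2^2\le8\sum_{k=1}^{r'-1}\delta_k^2\le CL^{2/3}.
$$

Lemma 2, (12) and $s!\ge(s/e)^s$ now yield

$$
c\le\Big(\frac{eL^{2/3}}{s}\Big)^{s/2}e^{CL^{2/3}} .
$$

If $s\ge e^3L^{2/3}$, the first factor is at most $e^{-s}$. In either case $s\le CL^{2/3}$, and so $r'-r+1\le CL^{2/3}$. ∎

### Proof of Theorem 1

Cover $[-A,-A+L]$ by $\lceil L^{2/3}\rceil$ subintervals of length at most $L^{1/3}$. By Theorem 4, it contains at most $CL^{4/3}$ atoms.

By Theorem 3, each point of $[-A+L/2,-A+3L/4]$ is within $CL^{-1/3}$ of an atom. For $L\ge L_0$ these atoms lie in $[-A,-A+L]$, and at least $cL^{4/3}$ of them are needed.

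Taking $L=A$ and using the symmetry of $P^*$ proves the bounds on $K$ for $A\ge L_0$. For $1\le A\le L_0$, Property 2(c) gives $1\le K\le C$.

Finally, $e^{h(\varphi*P^*)}=\int f$ lies between $cA$ and $CA$ by Property 2(a). Hence $I(P^*)=\log A+O(1)=\frac34\log K+O(1)$. ∎
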